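# Speed Limits for Queuing Policies: A Water-Filling Law for Approximate Targets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A queuing policy can converge faster when its stationary distribution is allowed to miss the target. We determine how much faster, for a discrete-time queue of capacity $n$ whose arrival and departure probabilities may be arbitrary functions of the queue length. For every target and every spectral gap $\gamma\le 1/4$, the least squared Euclidean error is given by a water-filling formula with $\cosh^2$ weights, up to an additive error of $7\sqrt\gamma$. This error bound does not depend on $n$, and its order is optimal. We then maximize the formula exactly over all targets. For each fixed Euclidean tolerance $\epsilon<1/2$, this gives the worst-case relaxation time with its exact leading constant as $n\to\infty$, and reveals a symmetry-breaking transition at $\epsilon=1/\sqrt6$. Exact constants are also obtained for total variation tolerances up to $\sqrt2-1$. Finally, we exhibit a target on which the existing convex relaxation needs exponential relaxation time, whereas $O(n^2/\epsilon)$ is achievable.**

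***Index Terms*—Queuing analysis, birth-death chains, spectral gap, lower bounds, water-filling.**

## I. Introduction

Delay, loss and power requirements on a queue can often be expressed through the distribution of its length. When network conditions change frequently, it also matters how quickly that distribution is reached. Nguyen-Huu, Duong and Nguyen [1] therefore asked for the fastest queuing policy whose stationary distribution is within Euclidean distance $\epsilon$ of a target $\pi^*$. This problem, their Problem 2, is not convex. They replaced it by a convex program called EFMMC and observed in simulations that a larger tolerance gives faster convergence. In this paper, we ask what the best possible exchange between accuracy and speed is.

The answer has three components: (1) an inequality satisfied by the stationary distribution of every fast policy; (2) an explicit policy that nearly attains this inequality; and (3) the solution of the resulting extremal problem over all targets.

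**The Price of Probability Mass.** A queue that holds mass at two distant lengths can relax quickly only if it also spends time at the lengths in between. We show that this overhead has a simple form. At spectral gap $\gamma$, one unit of concentrated mass at distance $d$ from a freely chosen center costs $\cosh^2(2\sqrt\gamma\,d)$ units of probability, and the total budget is one.

**Water-Filling.** The overhead can be spread so thinly that it is almost invisible in the Euclidean norm. What remains is to decide which part of the target to keep within the budget. For a fixed center, this is a water-filling problem.

**Contribution:** We consider time-invariant policies that depend only on the queue length, with no further restriction on the arrival and departure probabilities. Our lower bounds remain valid when restrictions are added.

- Theorem 1 gives the least squared error for every target, every capacity $n$ and every gap $\gamma\le1/4$, up to an additive $7\sqrt\gamma$.
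- Theorem 2 shows that the formula is largest for the target that makes the queue empty or full with equal probability. This yields the worst-case relaxation time for each fixed $\epsilon<1/2$, with relative error $O(1/n)$.
- Theorem 3 gives the exact constants for two other error criteria. In particular, for total variation tolerance $\epsilon$, the worst-case time to reach the target is $(1+o(1))(n^2/\epsilon)\ln(1/\epsilon)$ as $n\to\infty$ and $\epsilon\to0$.
- Proposition 4 gives a target on which EFMMC is exponentially slower than the problem it relaxes, whatever the value of its tuning parameter.

## II. Related Work

**Fastest mixing chains.** For a prescribed stationary distribution, Boyd, Diaconis and Xiao [2] showed that the fastest reversible chain solves a convex program. The uniform distribution on a path was treated in [3], and Fill and Kahn [4] studied log-concave distributions among monotone chains. Roch [5] obtained lower bounds from test functions, which is also the general method of our lower bound. In all of these works the stationary distribution is fixed.

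**Approximate targets.** Besides [1], the closest work is that of Olesker-Taylor and Zanetti [6]. For a connected graph of diameter $d$ and a positive target, they construct a lazy reversible chain with $\pi\ge(1-\epsilon)\pi^*$ and relaxation time at most $12d^2/\epsilon$. Thus the order $n^2/\epsilon$ was already known to be achievable on a path. We borrow their idea of superimposing edge weights on a slightly reduced target. Their theorem covers all graphs, whereas ours concern only the path. There we replace their bound by the optimal one, $n^2/\operatorname{artanh}^2\sqrt\epsilon$ to leading order in $n$, and we describe the trade-off for each individual target.

**Optimal structures.** Turner [7] found that the lightest elastic bar carrying a tip mass at a prescribed natural frequency has a $\operatorname{sech}^2$ profile. Our construction is a discrete version of this profile with many masses, and the $\sinh$ test function is the corresponding vibration mode. The queuing problem differs in that the masses themselves must be selected, there is no fixed support point, and the transition probabilities obey a nonconvex constraint.

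## III. Preliminaries

### A. Queuing Policies

We use the model of [1, Sec. IV-C]. The queue length lies in $\{0,\dots,n\}$. At length $i$, a packet arrives with probability $a_i$ and, independently, a packet departs with probability $s_i$, where $s_0=a_n=0$. The length increases with probability $p_i=a_i(1-s_i)$ and decreases with probability $q_i=s_i(1-a_i)$. By the Cauchy–Schwarz inequality,

$$\sqrt{p_i}+\sqrt{q_i}\le1. \tag{1}$$

Conversely, any pair $(p,q)$ satisfying (1) is realized by

$$s=\tfrac12\Big(1+q-p-\sqrt{(1+q-p)^2-4q}\Big),\qquad a=s+p-q.$$

*Definition 1 (Queuing policy):* A queuing policy is an irreducible tridiagonal stochastic matrix $P$ that satisfies (1).

The set defined by (1) is not convex. It contains the set $p_i+q_i\le1/2$, which is the tangent approximation of [1] taken at $x_0=1/4$. Our lower bounds assume only (1), and all our constructions lie in this smaller set.

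### B. Spectral Gap and Accuracy

Let $\pi$ be the stationary distribution of $P$, and let $\mu(P)$ be its second largest eigenvalue modulus. The *gap* is $\gamma(P)=1-\mu(P)$, and the *relaxation time* is $1/\gamma(P)$. We use detailed balance, $\pi_ip_i=\pi_{i+1}q_{i+1}$, and the Poincaré inequality [8]

$$\gamma(P)\operatorname{Var}_\pi f\le\mathcal E(f):=\sum_{i=0}^{n-1}\pi_ip_i(f_{i+1}-f_i)^2. \tag{2}$$

*Definition 2 (Least error):* For a probability vector $\pi^*$,

$$E(\pi^*,\gamma)=\inf\{\|\pi-\pi^*\|_2^2:\ P\text{ is a queuing policy with }\gamma(P)\ge\gamma\}.$$

This function describes the trade-off in Problem 2 of [1]. We also study its worst case over targets.

*Definition 3 (Worst-case relaxation time):* $T_2(n,\epsilon)$ is the supremum over $\pi^*$ of the infimum of $1/\gamma(P)$ over policies with $\|\pi-\pi^*\|_2\le\epsilon$. The quantities $T_{TV}$ and $T_{\ge}$ are defined in the same way, using the conditions $\frac12\|\pi-\pi^*\|_1\le\epsilon$ and $\pi\ge(1-\epsilon)\pi^*$, respectively.

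*Definition 4 (Load):* For $\theta>0$ and a nonnegative vector $h$ with total mass $|h|$,

$$\Phi_\theta(h)=\min_{0\le x\le n}\sum_{i=0}^nh_i\cosh^2\theta(i-x).$$

Minimizing over all real $x$ gives the same value. The load is continuous, increasing and homogeneous of degree one in $h$, and $\Phi_\theta(h)\ge|h|$.

*Proposition 1:* $\Phi_\theta(h)\le1$ if and only if

$$Q_\theta(h):=\sum_{i<j}h_ih_j\sinh^2\theta(j-i)\le1-|h|. \tag{3}$$

*Proof:* Let $U_\pm=\sum_ih_ie^{\pm2\theta i}$. The sum in Definition 4 equals $|h|/2+(U_+e^{-2\theta x}+U_-e^{2\theta x})/4$, and $U_+U_-=|h|^2+4Q_\theta$. Hence $\Phi_\theta=\big(|h|+\sqrt{|h|^2+4Q_\theta}\big)/2$. This is the larger root of $\phi^2-|h|\phi-Q_\theta$, whose other root is nonpositive. Evaluating the polynomial at $\phi=1$ gives (3). ■

## IV. Speed Limits and Policies That Attain Them

In this section, we first bound what any policy can achieve and then give a matching construction. Based on these, we derive the water-filling law and its worst case.

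### A. A Lower Bound for All Policies

*Proposition 2:* Let $\theta>0$ and $\gamma(P)\ge\sinh^2(\theta/2)$. For any states $i_1<\dots<i_k$, there is a real $x$ such that

$$\sum_{j=1}^k\pi_{i_j}\cosh^2\theta(i_j-j-x)\le1. \tag{4}$$

*Proof:* See Appendix. ■

The shift by $j$ means that each selected state shortens the queue by one step. Taking the states $0$ and $n$ and arguing as in Proposition 1, we obtain

$$uv\sinh^2\theta(n-1)\le1-u-v\qquad\text{for }0\le u\le\pi_0,\ 0\le v\le\pi_n. \tag{5}$$

The shifts can be removed at the price of a small deduction from every state.

*Corollary 1:* If $\gamma(P)\ge\sinh^2(\theta/2)$, then $h_i=(\pi_i-\frac32\theta)_+$ satisfies $\Phi_\theta(h)\le1$.

*Proof:* Let $S$ consist of the $k$ states with $\pi_i>\frac32\theta$. We may assume $k\ge1$. Since $\pi$ has mass one, $\theta k<2/3$, and hence $e^{\theta k}\le1+\frac32\theta k$. Apply (4) to $S$ and put $x'=x+(k+1)/2$. Then $i_j-x'$ and $i_j-j-x$ differ by at most $k/2$. Since $\cosh^2(z+\delta)\le e^{2|\delta|}\cosh^2z$,

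$$\sum_{i\in S}h_i\cosh^2\theta(i-x')\le e^{\theta k}-\tfrac32\theta k\le1.\qquad■$$

### B. A Matching Construction

Let $h\ge0$ with $h_0,h_n>0$, and let $x$ attain $\Phi_\theta(h)$. Put $z_i=\theta(i-x)$ and, for $0\le i<n$,

$$C_i=\sum_{k>i}h_k\sinh z_k\cosh z_k,\qquad m_i=\frac{\tanh(\theta/2)\,C_i}{\cosh z_i\cosh z_{i+1}}.$$

With $m_{-1}=m_n=0$ and $M_i=h_i+m_{i-1}+m_i$, define

$$p_i=\frac{m_i}{2M_i},\qquad q_i=\frac{m_{i-1}}{2M_i}. \tag{6}$$

*Proposition 3:* If $\Phi_\theta(h)\le1$, then (6) is a queuing policy with $p_i+q_i\le1/2$, $\pi\ge h$, and

$$\frac1{\gamma(P)}=\frac{2}{1-\operatorname{sech}\theta}=2+\frac1{\sinh^2(\theta/2)}. \tag{7}$$

If $\Phi_\theta(h)=1$, then also $\pi_i-h_i\le\tanh(\theta/2)+\tanh^2(\theta/2)$ for all $i$.

*Proof:* See Appendix. ■

At a given $\theta$, the relaxation times in Propositions 2 and 3 differ by only two time slots.

### C. The Water-Filling Law

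Define

$$D_\theta(\pi^*)=\min\{\|\pi^*-h\|_2^2:\ h\ge0,\ \Phi_\theta(h)\le1\}.$$

Every minimizer satisfies $h\le\pi^*$, because the load is increasing. For a fixed center $x$, the constraint is linear with weights $c_i=\cosh^2\theta(i-x)$. The Karush–Kuhn–Tucker conditions then give $h_i=(\pi_i^*-\ell c_i)_+$, where the level $\ell=\ell(x)\ge0$ is determined by $\sum_ic_ih_i=1$. Therefore

$$D_\theta(\pi^*)=\min_{0\le x\le n}\ \sum_{i=0}^n\min\{\pi^*_i,\ \ell(x)\cosh^2\theta(i-x)\}^2. \tag{8}$$

We are now ready to state the main result.

*Theorem 1 (Water-filling law):* For every $n\ge1$, every target $\pi^*$ and every $0<\gamma\le1/4$,

$$D_{2\sqrt\gamma}(\pi^*)-7\sqrt\gamma\ \le\ E(\pi^*,\gamma)\ \le\ D_{2\sqrt\gamma}(\pi^*)+4\sqrt\gamma. \tag{9}$$

The order $\sqrt\gamma$ of the difference between $E$ and $D_{2\sqrt\gamma}$ cannot be improved uniformly in $n$ and $\pi^*$.

*Proof:* See Appendix. ■

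The guarantee is additive. It determines $E$ to leading order when the value of (8) is large compared with $\sqrt\gamma$. For widely spread targets with $\|\pi^*\|_2^2=O(\sqrt\gamma)$, it says only that $E=O(\sqrt\gamma)$.

### D. The Worst Target

*Theorem 2:* For all $n\ge1$ and $\theta>0$, we have $\max_{\pi^*}D_\theta(\pi^*)=\Psi(\theta n)$, where

$$\Psi(\beta)=\begin{cases}\frac12\tanh^4(\beta/2),&\cosh\beta\le2+\sqrt3,\\[2pt]\frac12-\Big(\frac12+\dfrac1{\sinh^2\beta}\Big)^2,&\cosh\beta\ge2+\sqrt3.\end{cases}$$

The maximum is attained by the *two-point target* $\pi_0^*=\pi_n^*=1/2$.

*Proof:* See Appendix. ■

*Corollary 2:* For fixed $0<\epsilon<1/2$, we have $T_2(n,\epsilon)=4n^2/\beta^2+O(n)$, where $\beta>0$ is given by

$$\frac1{\sinh^2\beta}=\begin{cases}\dfrac{(1-\sqrt2\epsilon)^2}{4\sqrt2\epsilon},&\epsilon\le1/\sqrt6,\\[6pt]\sqrt{\frac12-\epsilon^2}-\frac12,&\epsilon\ge1/\sqrt6.\end{cases} \tag{10}$$

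For fixed $\epsilon>1/2$, $T_2(n,\epsilon)$ is bounded in $n$.

*Proof:* Equation (10) is equivalent to $\Psi(\beta)=\epsilon^2$. The function $\Psi$ increases from $0$ to $1/4$ and has positive one-sided derivatives. Choose $\gamma$ by $2n\sqrt\gamma=\beta\pm A/n$. For a large constant $A$ and large $n$, the resulting change in $\Psi$ exceeds the $O(1/n)$ error in (9). With the minus sign, every target therefore has $E<\epsilon^2$. With the plus sign, the two-point target has $E>\epsilon^2$. The last claim follows from $E\le1/4+4\sqrt\gamma$. ■

The change of formula at $1/\sqrt6$ is a loss of symmetry. A policy with $\pi_0=\pi_n$ that is within $\epsilon$ of the two-point target has $\pi_0\ge1/2-\epsilon/\sqrt2$. By (5), it can do no better asymptotically than the first line of (10). For $1/\sqrt6<\epsilon<1/2$, that line is strictly larger than the second. In this range, policies that treat the two ends equally are thus slower than the optimum by a constant factor, although the target is symmetric.

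The same two propositions settle the other error criteria, with explicit bounds for each $n$.

*Theorem 3:* Let $n\ge2$. The bounds

$$\frac{4(n-1)^2}{\beta^2}-1\ \le\ T\ \le\ \frac{4n^2}{\beta^2}+2$$

hold in each of the following cases:

(a) $T=T_\ge(n,\epsilon)$, with $0<\epsilon<1$ and $\beta=2\operatorname{artanh}\sqrt\epsilon$;

(b) $T=T_{TV}(n,\epsilon)$, with $0<\epsilon\le\sqrt2-1$ and $\sinh^2\beta=4\epsilon/(1-2\epsilon)$.

*Proof:* See Appendix. ■

The gap is a proxy for the time needed to reach the target, which we can also determine. Define the *settling time* of $P$ as the least $t$ such that $\|\nu^TP^{t'}-\pi^{*T}\|_{TV}\le\epsilon$ for all $t'\ge t$ and all initial distributions $\nu$.

*Corollary 3:* As $n\to\infty$ and $\epsilon\to0$, the supremum over targets of the least settling time is $(1+o(1))(n^2/\epsilon)\ln(1/\epsilon)$.

*Proof:* See Appendix. ■

## V. Performance Evaluation

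In this section, we compare the limits above with existing guarantees. Table I evaluates the formulas of Corollary 2 and Theorem 3.

**TABLE I: Worst-case relaxation time divided by $n^2$, as $n\to\infty$**

| $\epsilon$ | Bound of [6] on $T_\ge$ | $T_\ge$ | $T_{TV}$ | $T_2$ |
|---|---|---|---|---|
| 0.10 | 120 | 9.33 | 9.23 | 6.39 |
| 0.25 | 48 | 3.31 | 3.04 | 2.13 |
| 0.40 | 30 | 1.80 | 1.29 | 1.05 |

For example, with $n=1000$ and total variation tolerance $0.1$, Theorem 3 places the worst-case relaxation time between $9.20\times10^6$ and $9.23\times10^6$ slots.

Next, we consider EFMMC [1, Problem 3]. With $W=\operatorname{diag}(\pi^*)$, it minimizes

$$J(P)=\big\|W^{1/2}PW^{-1/2}-\sqrt{\pi^*}\sqrt{\pi^*}^{\,T}\big\|_2$$

subject to $\|\pi^{*T}P-\pi^{*T}\|_2\le\delta$ and convex side constraints. A matrix that is reversible with respect to $\pi^*$ has $J(P)=\mu(P)\le1$. Hence, whenever the side constraints admit such a matrix, every optimal solution has $J(P)\le1$, for every $\delta\ge0$.

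*Proposition 4:* Let $n=2m\ge2$ and $\pi_i^*\propto2^{|i-m|}$. Every tridiagonal stochastic matrix with $J(P)\le1$ satisfies

$$\gamma(P)\le4(n+1)\,2^{-n/4}.$$

In contrast, for each $0<\epsilon<1$, some queuing policy has $\|\pi-\pi^*\|_2\le\epsilon$ and $1/\gamma(P)\le\sqrt2\,n^2/\epsilon+2$.

*Proof:* See Appendix. ■

The cause of this separation is the objective $J$. It measures contraction in the norm of the original target, and so retains the bottleneck that the tolerance was meant to remove.

## VI. Conclusion

We have shown that, up to an additive $O(\sqrt\gamma)$ in squared Euclidean error, the trade-off between speed and accuracy for queuing policies is a water-filling problem with one free center. The formula can be maximized exactly over targets, which gives the optimal worst-case constants for long queues. The construction is explicit and uses only the linear constraint $p_i+q_i\le1/2$. We have not determined the worst-case constant in total variation for $\epsilon>\sqrt2-1$.

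## Appendix

### Proposition 2

*Proof:* Put $\alpha_i=\sqrt{p_i}$ and $\bar\alpha_i=1-\alpha_i$. By (1), $q_i\le\bar\alpha_i^2$. Let $S=\{i_1,\dots,i_k\}$. For $0\le i\le n+1$, let $u_i$ be the number of states smaller than $i$ that are not in $S$. For real $y$, define

$$g_i=\sinh\theta(u_i-y),\qquad\Delta_i=g_{i+1}-g_i,\qquad f_i=\bar\alpha_ig_i+\alpha_ig_{i+1}.$$

By the intermediate value theorem, we can choose $y$ so that $\sum_i\pi_if_i=0$.

We have $f_{i+1}-f_i=\bar\alpha_i\Delta_i+\alpha_{i+1}\Delta_{i+1}$. Using $(a+b)^2\le2a^2+2b^2$, detailed balance, and $4\alpha_i\bar\alpha_i\le1$,

$$\mathcal E(f)\le2\sum_i\pi_i(p_i\bar\alpha_i^2+q_i\alpha_i^2)\Delta_i^2\le4\sum_i\pi_i\alpha_i^2\bar\alpha_i^2\Delta_i^2\le\sum_i\pi_i\alpha_i\bar\alpha_i\Delta_i^2. \tag{11}$$

For $i\in S$, we have $\Delta_i=0$. For $i\notin S$, put $z=\theta(u_i+\frac12-y)$ and $c_\pm=\cosh(z\pm\theta/2)$. Then

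$$\Delta_i=2\sinh(\theta/2)\cosh z,\qquad c_++c_-=2\cosh(\theta/2)\cosh z.$$

Since $\alpha_ic_+^2+\bar\alpha_ic_-^2-\alpha_i\bar\alpha_i(c_++c_-)^2=(\alpha_ic_+-\bar\alpha_ic_-)^2\ge0$,

$$
\begin{aligned}
1+f_i^2&=\alpha_ic_+^2+\bar\alpha_ic_-^2-\alpha_i\bar\alpha_i\Delta_i^2\\
&\ge\alpha_i\bar\alpha_i\big[(c_++c_-)^2-\Delta_i^2\big]=\frac{\alpha_i\bar\alpha_i\Delta_i^2}{\sinh^2(\theta/2)}.
\end{aligned}
$$

Combining this with (2) and (11) gives $\sum_i\pi_if_i^2\le\sum_{i\notin S}\pi_i(1+f_i^2)$. Equivalently,

$$\sum_{i\in S}\pi_i(1+f_i^2)\le1.$$

Finally, $u_{i_j}=i_j-j+1$, so $1+f_{i_j}^2=\cosh^2\theta(i_j-j+1-y)$. Take $x=y-1$. ■

### Proposition 3

*Proof:* Differentiating at the minimizer $x$ gives $\sum_kh_k\sinh z_k\cosh z_k=0$. Thus, with $C_{-1}=C_n=0$,

$$C_{i-1}-C_i=h_i\sinh z_i\cosh z_i\qquad(0\le i\le n). \tag{12}$$

Let $0\le i<n$. If $z_i\ge0$, then $C_i>0$ because $h_n>0$. If $z_i<0$, then $C_i=-\sum_{k\le i}h_k\sinh z_k\cosh z_k>0$ because $h_0>0$. Hence (6) is irreducible. It satisfies $p_i+q_i\le1/2$, and therefore (1). By detailed balance, $\pi=M/Z$ with $Z=\sum_iM_i$.

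Since $\tanh z_{i+1}-\tanh z_i=\sinh\theta/(\cosh z_i\cosh z_{i+1})$, we have

$$2m_i=\operatorname{sech}^2(\theta/2)\,C_i(\tanh z_{i+1}-\tanh z_i).$$

Summing by parts and using (12),

$$Z=|h|+\operatorname{sech}^2(\theta/2)\sum_ih_i\sinh^2z_i\le\Phi_\theta(h)\le1. \tag{13}$$

Therefore $\pi\ge h$.

Now put $f_i=\sinh z_i$, $\lambda=\operatorname{sech}\theta$ and $P'=2P-I$. The nonzero entries in row $i$ of $P'$ are among $(m_{i-1},h_i,m_i)/M_i$. The addition formula gives $f_{i\pm1}-\lambda f_i=\pm\tanh\theta\cosh z_{i\pm1}$. Hence

$$M_i(P'f-\lambda f)_i=\tanh\theta\,\tanh(\theta/2)\,\frac{C_i-C_{i-1}}{\cosh z_i}+(1-\lambda)h_i\sinh z_i.$$

This vanishes by (12) and the identity $\tanh\theta\tanh(\theta/2)=1-\lambda$. Thus $Pf=\frac12(1+\lambda)f$.

The matrix $P$ acts on the differences $d_i=f_{i+1}-f_i$ of any vector by

$$d_i\mapsto q_id_{i-1}+(1-p_i-q_{i+1})d_i+p_{i+1}d_{i+1}.$$

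This is a nonnegative matrix whose eigenvalues are the nontrivial eigenvalues of $P$. The differences of our $f$ form a positive eigenvector, so by the Perron–Frobenius theorem its eigenvalue is the spectral radius. Hence $\mu(P)=(1+\lambda)/2$, which is (7).

Finally, suppose $\Phi_\theta(h)=1$. By (13), $1-Z=(1-|h|)\tanh^2(\theta/2)$. Averaging the two expressions for $C_i$ above gives $C_i\le\frac12\sum_kh_k\cosh^2z_k=\frac12$, so $m_i\le\frac12\tanh(\theta/2)$. The last claim follows from

$$\pi_i-h_i=(1-Z)\pi_i+m_{i-1}+m_i.\qquad■$$

### Theorem 1

*Proof:* We write $D_\theta$ for $D_\theta(\pi^*)$ and first show that

$$D_{(1+\kappa)\theta}\le D_\theta+2\kappa\qquad(\kappa\ge0). \tag{14}$$

Let $h\le\pi^*$ attain $D_\theta$ with center $x$, and let $z_i=\theta(i-x)$. The vector $h_i'=h_i\cosh^2z_i/\cosh^2((1+\kappa)z_i)$ satisfies $\Phi_{(1+\kappa)\theta}(h')\le1$. Moreover,

$$0\le h_i-h_i'\le h_i(1-e^{-2\kappa|z_i|})\le2\kappa|z_i|h_i\le\kappa h_i\cosh^2z_i.$$

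So $\|h-h'\|_1\le\kappa$, and the squared error increases by $\sum_i(h_i-h'_i)(2\pi_i^*-h_i-h_i')\le2\kappa$. This proves (14).

From now on, let $\theta=2\sqrt\gamma$.

*Lower bound.* Define $\theta_-$ by $\sinh^2(\theta_-/2)=\gamma$. Since $t/\sqrt{1+t^2}\le\operatorname{arsinh}t\le t$, we have $1\le\theta/\theta_-\le1+\gamma/2$. Let $\gamma(P)\ge\gamma$, let $h=(\pi-\frac32\theta_-)_+$, and let $\sigma=\pi-h$. Then $0\le\sigma_i\le\min(\pi_i,\frac32\theta_-)$. By Corollary 1,

$$
\begin{aligned}
D_{\theta_-}\le\|\pi^*-h\|_2^2&=\|\pi^*-\pi\|_2^2+2\langle\sigma,\pi^*-\pi\rangle+\|\sigma\|_2^2\\
&\le\|\pi^*-\pi\|_2^2+2\langle\sigma,\pi^*\rangle\le\|\pi^*-\pi\|_2^2+6\sqrt\gamma.
\end{aligned}
$$

By (14), $D_\theta\le D_{\theta_-}+\gamma$, which gives the lower bound.

*Upper bound.* Define $\theta_+$ by $\operatorname{sech}\theta_+=1-2\gamma$. Then

$$\tanh^2(\theta_+/2)=\frac{\gamma}{1-\gamma},\qquad\sinh^2(\theta_+/2)=\frac\gamma{1-2\gamma}.$$

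For $\gamma\le1/4$, these give

$$1\le\theta_+/\theta\le(1-2\gamma)^{-1/2}\le1+2\gamma,\qquad\tanh(\theta_+/2)+\tanh^2(\theta_+/2)\le2\sqrt\gamma.$$

By (14), $D_{\theta_+}\le D_\theta+4\gamma\le D_\theta+2\sqrt\gamma$.

Let $h\le\pi^*$ attain $D_{\theta_+}$. Since $\Phi_{\theta_+}(\pi^*)\ge1$, we may move $h$ toward $\pi^*$ and assume $\Phi_{\theta_+}(h)=1$. For $t>0$, the vector $h^t=(h+t\mathbf1)/\Phi_{\theta_+}(h+t\mathbf1)$ is positive and has load one, and $h^t\to h$ as $t\to0$. Proposition 3 gives a policy with gap $\gamma$ and $\pi=h^t+\sigma$, where $0\le\sigma_i\le2\sqrt\gamma$ and $|\sigma|\le1$. Using $h\le\pi^*$,

$$\|\pi^*-\pi\|_2^2=\|\pi^*-h^t\|_2^2-2\langle\sigma,\pi^*-h^t\rangle+\|\sigma\|_2^2\le D_{\theta_+}+2\sqrt\gamma+o(1).$$

Letting $t\to0$ proves the upper bound.

*Order of the error.* Let $\pi^*$ be uniform on $N=n+1\ge3$ states. The policy with all neighbor transition probabilities equal to $1/4$ has stationary distribution $\pi^*$ and gap $\gamma=\sin^2(\varpi/2N)\le1/4$, where $\varpi=3.14\ldots$. Thus $E(\pi^*,\gamma)=0$ and $2/N\le\theta\le4/N$. For any center in $[0,n]$, the weights satisfy $c_i\le\cosh^24$ and

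$$\sum_ic_i\pi_i^*\ge1+\theta^2(N^2-1)/12\ge1+8/27.$$

Every $h$ of load at most one therefore has $\|\pi^*-h\|_1\ge8/(27\cosh^24)$. By the Cauchy–Schwarz inequality, $D_\theta=\Omega(1/N)=\Omega(\sqrt\gamma)$. ■

### Theorem 2

*Proof:* Put $\beta=\theta n$, $B=1/\sinh^2\beta$, and

$$K=\{(u,v)\ge0:\ uv\le B(1-u-v)\}.$$

By Proposition 1, $K$ is the set of masses at $0$ and $n$ with load at most one. Let $d(a)$ be the distance from $(a,1-a)$ to $K$. Since $K$ is closed under decreasing either coordinate toward zero, every nearest point is coordinatewise at most $(a,1-a)$. The two-point target has $D_\theta=d(1/2)^2$.

*Step 1: $d(1/2)^2=\Psi(\beta)$.* A nearest point lies on the curve $uv=Br$, where $r=1-u-v$. The possible values of $r$ are those in $[0,1]$ with $4Br\le(1-r)^2$. These form the interval $[0,r_0]$, where $r_0=\tanh^2(\beta/2)$. On the curve, the squared distance to $(\frac12,\frac12)$ is

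$$\tfrac12+r^2-(1+2B)r,$$

which is smallest at $r=\min(r_0,\frac12+B)$.

Since $B=(1-r_0)^2/(4r_0)$, the inequality $r_0\le\frac12+B$ is equivalent to $3r_0^2\le1$, that is, to $\cosh\beta\le2+\sqrt3$. In this *first regime*, $u=v$ and $d(1/2)^2=r_0^2/2$.

In the *second regime*, $d(1/2)^2=\frac12-r^2$ with $r=\frac12+B$. Write the nearest point as $(\frac12-s,\frac12-t)$ with $0\le s\le t$. Then $s+t=r$ and $s^2+t^2=\frac12-r^2$, so

$$c:=\tfrac14-t^2=s(s+t)\in[0,s]. \tag{15}$$

*Step 2: $d(a)\le d(1/2)$.* The set

$$V=\{(u,v):u,v>-B,\ (u+B)(v+B)>B+B^2\}$$

is convex, and $K$ is the part of the nonnegative quadrant outside $V$. For $0<a<1$, the point $(a,1-a)$ lies in $V$. Its nearest point outside $V$ is on the bounding hyperbola and has both coordinates at most one. The hyperbola passes through $(1,0)$ and $(0,1)$, so this nearest point belongs to $K$. Hence $d(a)$ is the distance to the complement of $V$, which is a concave function on $V$. Since $d(a)=d(1-a)$, the claim follows.

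*Step 3: General targets.* Let $a=\pi_j^*$ be the largest entry of $\pi^*$. If $a=1$, then $D_\theta=0$, so assume $a<1$. By reflection, assume $j\le n/2$. Given $(u,v)\in K$ with $u\ge v$, define

$$h_j=\min(a,u),\qquad h_i=\frac{v}{1-a}\,\pi_i^*\quad(i\ne j).$$

We claim that $\Phi_\theta(h)\le1$. Since $u\ge v$, some $y\in[0,n/2]$ satisfies $u\cosh^2\theta y+v\cosh^2\theta(n-y)\le1$. The center $x=\min(j+y,n/2)$ has $|j-x|\le y$ and $y\le x\le n/2$. Thus $|i-x|\le n-y$ for all $i$, which proves the claim. Consequently,

$$D_\theta(\pi^*)\le(a-u)_+^2+\Big(1-\frac v{1-a}\Big)^2\sum_{i\ne j}(\pi_i^*)^2. \tag{16}$$

Suppose $a\ge1/2$. A nearest point of $K$ to $(a,1-a)$ can be chosen with $u\ge v$, by swapping coordinates if necessary. The sum in (16) is at most $(1-a)^2$, so $D_\theta\le d(a)^2\le\Psi(\beta)$.

Suppose $a<1/2$ in the first regime. The vector $(1-r_0)\pi^*$ has load at most $(1-r_0)\cosh^2(\beta/2)=1$, using the center $n/2$. Its squared error is $r_0^2\|\pi^*\|_2^2\le r_0^2a\le\Psi(\beta)$.

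Suppose $a<1/2$ in the second regime. Use $(u,v)=(\frac12-s,\frac12-t)$ from Step 1, and note that $v(1-v)=c$. The sum in (16) is at most $a(1-a)$, and $1/(1-a)\le2$. Hence

$$D_\theta\le(a-u)_+^2+a(1-a)-2ac.$$

If $a\ge u$, then by (15) the right side is

$$u^2+2a(s-c)\le u^2+s-c=s^2+t^2.$$

If $a<u$, it is

$$a(1-2c-a)\le(\tfrac12-c)^2=t^2+c^2\le t^2+s^2.$$

Since $s^2+t^2=\Psi(\beta)$, the proof is complete. ■

### Theorem 3

*Proof:* *Lower bounds.* Take the two-point target and an admissible policy with positive gap. Define $\theta$ by $\sinh^2(\theta/2)=\gamma(P)$.

In case (a), apply (5) with $u=v=(1-\epsilon)/2$. This gives

$$\sinh^2\theta(n-1)\le\frac{4\epsilon}{(1-\epsilon)^2}=\sinh^2\beta.$$

In case (b), take $u=\min(\pi_0,\frac12)$ and $v=\min(\pi_n,\frac12)$. Then $1-u-v\le\epsilon$. Also $(\frac12-u)(\frac12-v)\ge0$, so $uv\ge(1-2\epsilon)/4$. Again (5) gives $\sinh^2\theta(n-1)\le\sinh^2\beta$.

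In both cases,

$$\frac1{\gamma(P)}=\coth^2(\theta/2)-1\ge\frac4{\theta^2}-1\ge\frac{4(n-1)^2}{\beta^2}-1.$$

*Upper bounds.* Let $\theta=\beta/n$. It suffices to find $0\le h\le\pi^*$ with $|h|=1-\epsilon$ and $Q_\theta(h)\le\epsilon$, taking $h=(1-\epsilon)\pi^*$ in case (a). Indeed, for $\theta'<\theta$, the inequality (3) is then strict and survives adding a small positive constant to every entry. Proposition 3 yields a policy with $\pi\ge h$ and $1/\gamma(P)\le2+4/\theta'^2$. This policy is admissible, and we let $\theta'\to\theta$.

In case (a), the center $n/2$ gives $\Phi_\theta(h)\le(1-\epsilon)\cosh^2(\beta/2)=1$, as required.

In case (b), let $h^-$ and $h^+$ be obtained from $\pi^*$ by deleting mass $\epsilon$ from its lowest and highest states, respectively. By convexity, $\sinh^2\theta(j-i)\le\frac{j-i}n\sinh^2\beta$. Writing $F_k=\sum_{i\le k}\pi^*_i$ and counting the pairs separated by each edge, we get

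$$Q_\theta(h^-)+Q_\theta(h^+)\le\frac{\sinh^2\beta}n\sum_{k=0}^{n-1}\big[(F_k-\epsilon)_+(1-F_k)+F_k(1-F_k-\epsilon)_+\big].$$

If both terms in a bracket are positive, their sum is $2F_k(1-F_k)-\epsilon\le\frac12-\epsilon$. Otherwise the bracket is at most $(1-\epsilon)^2/4$, which is at most $\frac12-\epsilon$ because $\epsilon\le\sqrt2-1$. The right side is therefore at most $2\epsilon$, so one of $h^\pm$ has $Q_\theta\le\epsilon$. ■

### Corollary 3

*Proof:* Write $\operatorname{osc}f=\max f-\min f$. Suppose $P$ has settling time $t$. Then $\pi$ is within $\epsilon$ of $\pi^*$, and any two rows of $P^t$ are within $2\epsilon$ of each other in total variation. Hence $\operatorname{osc}(P^tf)\le2\epsilon\operatorname{osc}f$. Taking $f$ to be an eigenvector gives $\mu(P)^t\le2\epsilon$, and so

$$t\ge\big(1/\gamma(P)-1\big)\ln\frac1{2\epsilon}.$$

For the two-point target, the proof of Theorem 3(b) gives $1/\gamma(P)\ge(1-2\epsilon)(n-1)^2/\epsilon-1$. This proves the lower bound.

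For the upper bound, let $0<\eta<\epsilon$, $w=\eta/(4n)$ and $\gamma_0=\eta/n^2$. Put $\pi_i=(1-\eta)\pi_i^*+2w\deg(i)$, where $\deg(i)$ is the number of neighbors of $i$. Move from $i$ to each neighbor with probability $w/\pi_i$. This policy has $p_i+q_i\le1/2$, and its stationary distribution $\pi$ is within $\eta$ of $\pi^*$. By the Cauchy–Schwarz inequality,

$$4\operatorname{Var}_\pi f\le(\operatorname{osc}f)^2\le(n/w)\,\mathcal E(f)=4\mathcal E(f)/\gamma_0.$$

Its nontrivial eigenvalues therefore lie in $[0,1-\gamma_0]$. For an indicator function $f$ and $t\ge1/(2\gamma_0)$, the spectral expansion gives

$$\mathcal E(P^tf)\le\operatorname{Var}_\pi f\cdot\max_{\xi\ge\gamma_0}\xi e^{-2t\xi}\le\tfrac14\gamma_0e^{-2t\gamma_0}.$$

Thus $\operatorname{osc}(P^tf)\le e^{-t\gamma_0}$, and $\|\nu^TP^t-\pi^{*T}\|_{TV}\le\eta+e^{-t\eta/n^2}$ for every $\nu$. Take $\eta=\epsilon(1-1/\ln(1/\epsilon))$. ■

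### Proposition 4

*Proof:* We use a result of Davies and Simon [9, Theorem 1]. If $A$ is a contraction on an $N$-dimensional Hilbert space and $1\notin\operatorname{spec}A$, then

$$\|(I-A)^{-1}\|\le\frac{2N}{\operatorname{dist}(1,\operatorname{spec}A)}.$$

(They prove this with a smaller, sharp constant.)

Assume $\gamma(P)>0$, and let $A=P-\mathbf1\pi^{*T}$ act on $L^2(\pi^*)$. Its norm is $J(P)\le1$. Its eigenvalues are zero and the nontrivial eigenvalues of $P$, so $\operatorname{dist}(1,\operatorname{spec}A)\ge\gamma(P)$.

Let $f_i=\operatorname{sign}(i-m)$. By symmetry $\pi^{*T}f=0$, so $(I-A)f=f-Pf$. This vector is supported on $\{m-1,m,m+1\}$ and is bounded by one in absolute value. Hence $\|(I-A)f\|^2\le5\pi_m^*$, while $\|f\|^2=4(2^m-1)\pi_m^*$. It follows that

$$\gamma(P)\le2(n+1)\sqrt{\frac5{4(2^m-1)}}\le4(n+1)2^{-n/4}.$$

For the second claim, apply Theorem 3(a) with tolerance $\eta=\epsilon/\sqrt2$. Since $\operatorname{artanh}^2\sqrt\eta>\eta$, some policy has $\pi\ge(1-\eta)\pi^*$ and $1/\gamma(P)\le n^2/\eta+2$. The vector $\pi-\pi^*$ is a difference of two nonnegative vectors of mass $\eta$, so its Euclidean norm is at most $\sqrt2\eta=\epsilon$. ■
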